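# De-randomization by Initialization: Dimension-free Sign Pattern Bounds and Generalization without Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Size-independent generalization bounds based on the distance from initialization rely on a margin, and on Lipschitz or curvature constants that convert distance into a change in the output. We show that a Gaussian initialization makes all of these unnecessary for predictors that are polynomial in their parameters, e.g., linear deep networks (LDNs). If the degree is $k$, then with high probability every parameter at distance $R$ from the initialization, measured in standard deviations, has 0-1 generalization gap $O((k^2R^2/n)^{1/3}+n^{-1/2})$. Nothing is assumed about the number of parameters, the coefficients, the data distribution or the training algorithm. The first term is optimal in $k$, $R$ and $n$ jointly.

The bound comes from a dimension-free counterpart of Warren's theorem. On the ball of radius $R$ around a Gaussian point, $n$ polynomials of degree $k$ in any number of variables have at most $9\exp(11(nkR)^{2/3})$ sign patterns in expectation. For ReLU-nets we obtain the same bound with a factor exponential in the depth, and show that such a factor is unavoidable. For locally nearest interpolating ReLU-nets, we give a support vector bound that is polynomial in the depth.

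## 1 Introduction

There are two classical routes to a generalization bound for a deterministic non-convex predictor. One counts the labelings it can produce, using Warren's theorem [Warren, 1968; Goldberg and Jerrum, 1995]. This needs no margin and no bound on weights or inputs, but it pays for every parameter. The other measures how far the weights have moved from their initialization [Bartlett et al., 2017; Nagarajan and Kolter, 2019]. This can avoid the parameter count, but the distance gets multiplied by a Lipschitz constant and divided by a margin.

PAC-Bayes suggests that neither price should be needed. For a prior $\mathcal N(\theta_0,\sigma^2I)$ and a posterior $\mathcal N(\theta,\sigma^2I)$, the only complexity term is $\|\theta-\theta_0\|^2/(2\sigma^2)$. That guarantee, however, concerns a stochastic predictor.

Banerjee, Chen and Zhou [2020] set out to transfer it to the deterministic predictor. Their de-randomization assumes that gradients and Hessians are bounded on the whole parameter space, which no nonlinear polynomial satisfies, and its margin grows with the trace of the Hessian bound. For ReLU-nets they add a margin of at least $2G\|\theta\|$, where $G$ bounds the gradient. By Euler's identity this exceeds the output of a bias-free net.

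We ask whether the distance from initialization, on its own, controls the deterministic predictor. Our only source of smoothing is the randomness already present in $\theta_0$. The analysis has three parts.

### 1.1 De-randomization for Smooth Predictors

First, let $\phi^\theta(x)$ be a polynomial of degree $k$ in $\theta$, and let $\theta_0$ be Gaussian with covariance $\sigma^2I$. Informally, with high probability, for all $\theta$,
$$
\ell_0(\phi^\theta,D)\le \ell_0(\phi^\theta,S)+C\Big(\frac{k^2\|\theta-\theta_0\|^2}{\sigma^2n}\Big)^{1/3}+\frac{C}{\sqrt n}.
$$
Both sides involve the 0-1 loss of the same deterministic predictor. The randomness of $\theta_0$ is essential: for linear predictors and $\theta_0=0$, every ball realizes all homogeneous halfspaces.

### 1.2 De-randomization for Non-smooth Predictors

Second, we treat ReLU-nets. We use two observations emphasized by Banerjee et al.: on each input a ReLU-net is an LDN, and its gates are decided layer by layer. The bound above survives with $k$ replaced by a quantity exponential in the depth, and an example shows that exponential growth is necessary. For local minimizers of the distance subject to fitting the data, we get a bound polynomial in the depth. It counts the support vectors and the ReLU kinks on which they lie.

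### 1.3 Counting Sign Patterns near a Gaussian Point

Third, both results rest on a dimension-free bound for the expected number of critical points of the distance from a Gaussian point to an algebraic set. We expand this expectation in a series and bound its $d$-th term by counting solutions of a polynomial system on a random $d$-dimensional sphere. Bézout's theorem then sees only $d$, and never the number of parameters.

Section 2 reviews earlier work. Sections 3 and 4 state the results for smooth and non-smooth predictors, with proofs in Appendices B and C. Section 5 concludes, and Appendix A contains the critical point bound.

**Notation.** The sample is $S\sim D^n$, with labels in $\{-1,+1\}$, and $\ell_0(\phi^\theta,W)=\mathbb P_{(x,y)\sim W}[y\phi^\theta(x)\le0]$. The initialization $\theta_0\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^p$ is independent of $S$, where $D$, $\mu$ and $\Sigma\succ0$ are fixed and arbitrary. We write
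$$R_\theta=\|\Sigma^{-1/2}(\theta-\theta_0)\|,$$
so that $R_\theta^2=2KL(\mathcal N(\theta,\Sigma)\,\|\,\mathcal N(\theta_0,\Sigma))$. Norms are Euclidean, and $C,c>0$ are absolute constants that may change between occurrences.

## 2 Related Work

**De-randomized PAC-Bayes.** Margin-based de-randomization goes back to Langford and Shawe-Taylor [2002]. It was developed for networks by Neyshabur et al. [2018], Banerjee et al. [2020] and Biggs and Guedj [2022]. Lemire Paquin et al. [2026] replace the margin by smoothness of the loss, at the cost of Jacobian and Hessian terms. Clerico et al. [2025] also use a random initialization as the only source of randomness. Their bound concerns the gradient descent iterate and involves the Hessian along its trajectory, whereas ours holds for all parameters at once.

**Distance from Initialization.** Nagarajan and Kolter [2019] prove a width-independent bound for linear networks near initialization and ask about nonlinear ones. Later bounds cover smooth deep networks [Daniely and Granot, 2019] and shallow networks [Magen and Shamir, 2023; Lei and Xie, 2026]. Shamir [2026] gives a size-independent bound for deep Lipschitz networks in terms of the norms of the weights themselves. All of these need bounded inputs, and a margin or a Lipschitz loss.

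**Sign Patterns.** Warren's theorem says that $a\ge b$ polynomials of degree at most $k$ in $b$ variables have at most $(8eka/b)^b$ sign patterns in $\{-,0,+\}^a$ [Warren, 1968; Goldberg and Jerrum, 1995]. Applying it layer by layer gives the VC bounds of Bartlett et al. [2019], an argument we reuse in Lemma 5. Those bounds grow at least linearly with $p$.

**Tubes and Gaussian Geometry.** The closest technique is that of Bürgisser et al. [2008] and Lotz [2015], extended to singular sets by Basu and Lerario [2021]. They bound volumes of tubes around algebraic sets by combining Weyl's formula, random slices and Bézout's theorem. We follow this outline, but their estimates depend on the ambient dimension. Our spherical slices and determinant expansion are modeled on the Gaussian kinematic formula [Taylor, 2006], which computes a signed count of critical points, while we need the unsigned count. For a single polynomial, dimension-free estimates are known for Gaussian surface area [Kane, 2011] and for the growth of derivatives [Kelley and Meka, 2022]. We know of no earlier dimension-free bound of the kind in Theorem 1.

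**Support Vectors.** The last step of Theorem 5 is the sample compression argument of Littlestone and Warmuth [1986]. Snyder and Vishwanath [2018] give a support vector bound for deep nets that are max-margin in a lifted feature space. It charges each support vector for every neuron.

## 3 Bounds for Smooth Predictors

We make one assumption.

**Assumption 1.** *For every $x$, the map $\theta\mapsto\phi^\theta(x)$ is a polynomial of degree at most $k\ge 1$, with coefficients measurable in $x$.*

### 3.1 Sign Patterns near a Gaussian Point

**Theorem 1.** *Let $f_1,\dots,f_n$ be real polynomials of degree at most $k$ on $\mathbb R^p$, let $g\sim\mathcal N(0,I_p)$, and let $R>0$. Let $\Pi$ be the number of distinct vectors $(\mathbf 1[f_i(\theta)>0])_{i\le n}$ with $\|\theta-g\|\le R$. Then*
$$\mathbb E\,\Pi\le 9\exp\big(11(nkR)^{2/3}\big).$$

The idea is to represent each pattern by its point nearest to $g$. This is a critical point of the distance on a set where some $s$ of the polynomials are held fixed. Lemma 3 bounds the expected number of such points within distance $R$ by
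$$6\sum_{d\ge s}\frac{(7kR)^d}{\sqrt{d!}}.$$

The density of these points is a curvature determinant times a ratio of Gaussian densities. On a sphere of radius $\sqrt p$, each factor can be as large as $e^{cR\sqrt p}$, so bounding them separately brings in the dimension. We expand their product instead, which preserves the cancellation.

A by-product is a dimension-free tube bound.

**Corollary 1.** *For a nonzero polynomial $f$ of degree at most $k$, $\mathbb P[\operatorname{dist}(g,\{f=0\})\le R]\le168\,kR$.*

A union of $k$ coordinate hyperplanes shows that the order is optimal. For comparison, the bound of Lotz [2015] for a uniform point in a ball of radius $\sqrt p$ has leading term of order $\sqrt p\,kR$.

### 3.2 Main Result: Deterministic Smooth Predictors

**Theorem 2.** *Under Assumption 1, with probability at least $1-\delta$ over $\theta_0$ and $S$, for all $\theta\in\mathbb R^p$,*
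$$
\big|\ell_0(\phi^\theta,D)-\ell_0(\phi^\theta,S)\big|\le C\Big(\frac{k^2R_\theta^2}{n}\Big)^{1/3}+C\sqrt{\frac{\log(2/\delta)}{n}}. \tag{1}
$$

The bound is non-uniform in the sense of Banerjee et al.: a single event covers all predictors, and each pays for its own distance. Accuracy $\epsilon$ at distance $R$ requires $O(k^2R^2/\epsilon^3+\log(2/\delta)/\epsilon^2)$ samples. The first term of (1) cannot be improved.

**Theorem 3.** *Let $\min\{n,nkR\}\ge C$ and $\epsilon=\frac12\min\{1,(k^2R^2/n)^{1/3}\}$. Take $\theta_0\sim\mathcal N(0,I)$.*

*(a) There are a depth-$k$ LDN and a distribution for which, with probability at least $0.9$, some $\theta$ with $R_\theta\le R$ has $|\ell_0(\phi^\theta,D)-\ell_0(\phi^\theta,S)|\ge c\epsilon$.*

*(b) For even $k$, there are a degree-$k$ predictor and a distribution for which, with probability at least $0.9$, some $\theta$ with $R_\theta\le R$ has $\ell_0(\phi^\theta,S)=0$ and $\ell_0(\phi^\theta,D)\ge c\epsilon$.*

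The construction for (a) has $\exp(c\min\{n,(nkR)^{2/3}\})$ patterns, so Theorem 1 is also optimal up to the constant in the exponent.

**Example 1.** An LDN of depth $k$ has degree at most $k$, whatever its widths, weight sharing, or fixed input-dependent masks. Suppose it is fully connected and bias-free, $\theta_0\sim\mathcal N(0,\sigma^2I)$, and unit inputs are separated with margin $\gamma$ by a unit vector $w$. Write the initial predictor as $a^TW_1x$. Adding $\sigma t\,aw^T/\|a\|$ to $W_1$, with $t=C\sqrt{\log n}/\gamma$, fits the sample with high probability. Once $n\gg k^2\log n/\gamma^2$, Theorem 2 therefore covers an entire ball containing interpolating predictors, at every width.

**Example 2.** A network with $L$ layers and polynomial activations of degree $r$ has $k\le1+r+\dots+r^{L-1}$, at every width. A linear recurrent network run for $T$ steps has $k\le T+1$. No stability condition is needed, although its Lipschitz constant may be exponential in $T$.

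**Example 3.** With $K$ classes, correctness on one example is determined by $K-1$ polynomial signs. Theorem 1 and Lemma 4 then give (1) with $k$ replaced by $(K-1)k$.

## 4 Bounds for Non-Smooth Predictors

Consider a ReLU-net $\psi^\theta$ of depth $k$ with $N$ units, including one output unit in layer $k$. The parameters form blocks $\theta^{(1)},\dots,\theta^{(k)}$, and a unit $v$ in layer $l$ has pre-activation
$$z_v=\sum_u a_{vu}(\theta^{(l)})\,h_u+b_v(\theta^{(l)}).$$
Here $a_{vu}$ and $b_v$ are affine, and $h_u$ is either an input coordinate or $\max(z_u,0)$ for a unit in a lower layer. This allows biases, convolutions and skip connections. In this section $\Sigma$ is diagonal.

### 4.1 Bounds from Distance Alone

**Theorem 4.** *For ReLU-nets, (1) holds with $k$ replaced by $\kappa=(8ekN)^{2k}$.*

This bound is free of the input dimension, weight norms and margins, but it improves on VC bounds only for very high-dimensional inputs. Exponential growth in the depth is unavoidable.

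**Example 4.** Let $k\ge3$, $C\le n\le4^{k-2}$ and $\theta_0\sim\mathcal N(0,I)$. Let $y=1$, and let $x$ be uniform on the basis vectors of $\mathbb R^m$, with $m\gg n^2$. Use one unit $h=\max(w^Tx,0)$ in the first layer and two units in every other hidden layer.

With $O(k)$ parameters bounded by 4, the upper layers can compute $\Lambda^{\circ(k-2)}(h)-\frac12$, where $\Lambda(h)=2h_+-4(h-\frac12)_+$ is the tent map [Telgarsky, 2016]. By Markov's inequality, moving them to these values costs $O(k)$ in squared distance with probability $0.99$.

With high probability, $w^Tx\in[0,1]$ for at least $0.3n$ distinct training inputs. Each can be given either sign by moving its coordinate of $w$ by at most $2^{-(k-2)}$, at total squared cost at most 1. This gives two networks whose training errors differ by at least $0.3$ and whose true errors differ by at most $n/m$. One of them has gap at least $0.1$ with $R_\theta^2=O(k)$. Hence $\kappa\ge c\,2^k/\sqrt k$ is necessary.

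### 4.2 Bounds for Locally Nearest Interpolators

Fix $\gamma>0$ and consider the problem
$$\min_\theta R_\theta\quad\text{subject to}\quad y_i\psi^\theta(x_i)\ge\gamma\ \text{ for all }i. \tag{2}$$
A *support vector* is an example whose constraint is tight. A *kink* is a pair consisting of a support vector and a hidden unit whose pre-activation on it is zero. Let $s(\theta)$ be the number of support vectors plus the number of kinks.

**Theorem 5.** *With probability at least $1-\delta$, every local minimizer $\theta$ of (2) with $s=s(\theta)<n$ satisfies*
$$
\ell_0(\psi^\theta,D)\le\frac{Ck^2s\log(2knN)+(\theta-\mu)^T\Sigma^{-1}(\theta-\theta_0)+\log(2/\delta)}{n-s}.
$$

Every term can be computed from the trained network, its initialization and the sample. No Hessian appears because an LDN is affine in each layer. At a local minimum, all but $(k-1)s$ directions then contribute a factor of at most one to the curvature determinant. We do not claim that $s$ is small for networks trained in practice.

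## 5 Conclusions

For polynomial predictors, the distance from a Gaussian initialization controls generalization by itself, at the sharp rate $(k^2R^2/n)^{1/3}$. The reason is that the number of variables drops out of Warren's theorem near a Gaussian point. For ReLU-nets, distance alone carries an exponential price in the depth, which can be traded for a count of tight constraints at locally nearest interpolators. Our constants are not optimized. Non-Gaussian initializations and non-polynomial smooth activations remain open.

## References

- A. Banerjee, T. Chen, Y. Zhou. De-randomized PAC-Bayes margin bounds: Applications to non-convex and non-smooth predictors. arXiv:2002.09956, 2020.
- P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.
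- S. Basu, A. Lerario. Hausdorff approximations and volume of tubes of singular algebraic sets. arXiv:2104.05053, 2021.
- F. Biggs, B. Guedj. On margins and derandomisation in PAC-Bayes. AISTATS, 2022.
- P. Bürgisser, F. Cucker, M. Lotz. The probability that a slightly perturbed numerical analysis problem is difficult. Math. Comp., 2008.
- E. Clerico, T. Farghly, G. Deligiannidis, B. Guedj, A. Doucet. Generalisation under gradient descent via deterministic PAC-Bayes. ALT, 2025.
- A. Daniely, E. Granot. Generalization bounds for neural networks via approximate description length. NeurIPS, 2019.
- H. Federer. *Geometric Measure Theory*. Springer, 1969.
- P. Goldberg, M. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
- D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. Computational Complexity, 2011.
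- Z. Kelley, R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. CCC, 2022.
- J. Langford, J. Shawe-Taylor. PAC-Bayes & margins. NeurIPS, 2002.
- Y. Lei, Y. Xie. Towards initialization-dependent and non-vacuous generalization bounds for overparameterized shallow neural networks. arXiv:2604.00505, 2026.
- A. Lemire Paquin, B. Chaib-Draa, P. Giguère. Smoothness-based derandomization of PAC-Bayes bounds. arXiv:2606.19105, 2026.
- N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- M. Lotz. On the volume of tubular neighborhoods of real algebraic varieties. Proc. AMS, 2015.
- R. Magen, O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. NeurIPS, 2023.
- J. Milnor. *Morse Theory*. Princeton, 1963.
- M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.
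- A. Morgan, A. Sommese. A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. Appl. Math. Comput., 1987.
- V. Nagarajan, J. Z. Kolter. Generalization in deep networks: The role of distance from initialization. arXiv:1901.01672, 2019.
- B. Neyshabur, S. Bhojanapalli, N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. ICLR, 2018.
- O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
- C. Snyder, S. Vishwanath. Sample compression, support vectors, and generalization in deep learning. arXiv:1811.02067, 2018.
- J. Taylor. A Gaussian kinematic formula. Ann. Probab., 2006.
- M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.

## Appendix A. Gaussian Distributions: Technical Results

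Write $\varphi$ for the standard Gaussian density, and $M_T$ for the restriction of a symmetric form $M$ to a subspace $T$. We use three standard facts.

- *Area formula* [Federer, 1969]. If $\Phi$ is a $C^1$ map between Riemannian manifolds of equal dimension and $\omega\ge0$ is measurable, then $\int\omega\,|\operatorname{Jac}\Phi|=\int\sum_{x\in\Phi^{-1}(y)}\omega(x)\,dy$.
- *Two-homogeneous Bézout theorem* [Morgan and Sommese, 1987]. Consider a square system in two groups of $a$ and $b$ complex variables, whose $i$-th equation has degrees at most $(\alpha_i,\beta_i)$. Its number of isolated solutions is at most the coefficient of $X_1^aX_2^b$ in $\prod_i(\alpha_iX_1+\beta_iX_2)$.
- *Bordered determinants.* For symmetric $M$, an orthonormal basis adapted to $\ker B$ gives
$$\left|\det\begin{pmatrix}M&B^T\\B&0\end{pmatrix}\right|=\det(BB^T)\,|\det M_{\ker B}|. \tag{3}$$
Both sides vanish if the rows of $B$ are dependent.

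For a symmetric $r\times r$ matrix $A$ and $\tau\in\mathbb R$, define
$$\Delta_j(A,\tau)=\frac1{j!}\,\mathbb E\,\big|\det(G^TAG-\tau I_j)\big|,$$
where $G$ is an $r\times j$ standard Gaussian matrix. Empty determinants equal 1.

**Lemma 1.** *For every $\tau$:*

*(a) $e^{-\tau}|\det(I+A)|\le\sum_{j\ge0}\Delta_j(A,\tau)$.*

*(b) Any $j$ eigenvalues of $A$, listed with multiplicity, satisfy $|a_1\cdots a_j|\le2^jj!\,\Delta_j(A,\tau)$.*

*Proof.* By rotation invariance, take $A=\operatorname{diag}(a_1,\dots,a_r)$.

(a) A standard Gaussian $i\times i$ matrix has mean squared determinant $i!$. By Cauchy–Binet, each principal $i\times i$ minor of $G^TAG$ therefore has mean $i!\,\sigma_i$, where $\sigma_i$ is the $i$-th elementary symmetric function of the eigenvalues. Hence
$$\frac1{j!}\,\mathbb E\det(G^TAG-\tau I_j)=\sum_{i\le j}\sigma_i\frac{(-\tau)^{j-i}}{(j-i)!}.$$
Summing over $j$ gives $e^{-\tau}\det(I+A)$. Now take absolute values.

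(b) The matrix $G^TAG$ is a sum of rank-one terms, one for each row of $G$. So the determinant has degree at most 2 in each $G_{ii}$, and its total degree is at most $2j$. The coefficient of $\prod_{i\le j}G_{ii}^2$ is therefore a constant. Setting the other entries to zero shows that it equals $a_1\cdots a_j$.

Let $m<\frac12$ be the median of $Z^2$ for $Z\sim\mathcal N(0,1)$, and let $\omega(z)=\operatorname{sign}(z^2-m)$. Then $\mathbb E\,\omega(Z)=\mathbb E\,Z\omega(Z)=0$, and $\beta:=\mathbb E\,Z^2\omega(Z)\ge1-m>\frac12$. The determinant times $\prod_{i\le j}\omega(G_{ii})$ thus has mean $\beta^ja_1\cdots a_j$. Since $|\omega|\le1$, the claim follows. ∎

**Setting.** Let $\Omega\subseteq\mathbb R^p$ be a finite disjoint union of open sets, called pieces. Let $f:\Omega\to\mathbb R^s$, with $s\ge1$, be a polynomial map of degree at most $k$ on each piece. Suppose that a linear subspace of dimension at most $d+1$ meets at most $H_d$ pieces. For a single polynomial map, $H_d=1$.

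For $(\theta,\lambda)\in\Omega\times\mathbb R^s$, put
$$B=f'(\theta),\quad T=\ker B,\quad\nu=B^T\lambda,\quad b=\theta^T\nu,\quad A=\sum_a\lambda_a\nabla^2f_a(\theta).$$
Given any probability density $q$ on $\mathbb R^s$, define the measure
$$d\mathsf m=\varphi(\theta)\,q(f(\theta))\det(BB^T)\,d\theta\,d\lambda.$$

**Lemma 2.** *For $R>0$, $j\ge0$ and $d=s+j$,*
$$\frac1R\int_0^R\int_{\|\nu\|\le R}\Delta_j(A_T,b-w)\,d\mathsf m\,dw\le6H_d\frac{(7kR)^d}{\sqrt{d!}}.$$

*Proof.* **Step 1: counting on a slice.** Fix $Y\in\mathbb R^{p\times(d+1)}$. For $u$ in the unit sphere $\mathbb S^d$ with $Yu\in\Omega$, and for $\lambda\in\mathbb R^s$ and $\tau\in\mathbb R$, define
$$\Phi_Y(u,\lambda,\tau)=\big(\zeta,\ f(Yu)\big),\qquad\zeta=Y^Tf'(Yu)^T\lambda-\tau u\in\mathbb R^{d+1}.$$
The domain and the target both have dimension $d+s+1$.

On one piece, a preimage of a given point at which the Jacobian is nonzero is a nonsingular, hence isolated, solution of a polynomial system in $u$ and $(\lambda,\tau)$. The system has $d+1$ equations of degrees at most $(k,1)$, $s$ equations of degrees at most $(k,0)$, and the equation $u^Tu=1$. Its Bézout number is at most
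$$2\binom{d+1}{s+1}k^d\le2(2k)^d.$$
A ball of radius $r$ in $\mathbb R^{d+1}$ has volume $|\mathbb S^d|r^{d+1}/(d+1)$. The area formula therefore gives
$$\int q(f(Yu))\,\mathbf 1[\|\zeta\|\le r]\,|\operatorname{Jac}\Phi_Y|\,du\,d\lambda\,d\tau\le2H_d(2k)^d\,\frac{|\mathbb S^d|\,r^{d+1}}{d+1}. \tag{4}$$

**Step 2: averaging over slices.** Let $Y$ be standard Gaussian. Fix $u$, and let the columns of $U$ be an orthonormal basis of $u^\perp$. Then $\theta=Yu$ and $Z=YU$ are independent and standard Gaussian, and
$$U^T\zeta=Z^T\nu,\qquad u^T\zeta=b-\tau.$$
In these frames, the $\tau$-column of the derivative of $\Phi_Y$ has a single nonzero entry, namely $-1$ in the $u$-row. Deleting this row and column gives
$$|\operatorname{Jac}\Phi_Y|=\mathcal J:=\left|\det\begin{pmatrix}Z^TAZ-\tau I_d&(BZ)^T\\BZ&0\end{pmatrix}\right|.$$
The law of $(\theta,Z)$ does not depend on $u$. Taking expectations in (4) and canceling $|\mathbb S^d|$ yields
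$$\int\varphi(\theta)q(f(\theta))\,\mathbb E_Z\Big[\mathcal J\,\mathbf 1\big[\|Z^T\nu\|^2+(b-\tau)^2\le r^2\big]\Big]d\theta\,d\lambda\,d\tau\le\frac{2H_d(2k)^dr^{d+1}}{d+1}. \tag{5}$$

**Step 3: the inner expectation.** Suppose $B$ has rank $s$ and $\nu\ne0$. The remaining points are $\mathsf m$-null. Choose an orthonormal basis of $T^\perp$ starting with $\nu/\|\nu\|$, and let $Z_\perp\in\mathbb R^{s\times d}$ hold the corresponding coordinates of $Z$.

Almost surely $\ker BZ=\ker Z_\perp$ has dimension $j$. Given $Z_\perp$, the matrix $Z$ maps an orthonormal basis of this kernel to $j$ independent standard Gaussian vectors in $T$. They form a matrix $G$ independent of $Z_\perp$. By (3),
$$\mathcal J=\det(BB^T)\,\det(Z_\perp Z_\perp^T)\,\big|\det(G^TA_TG-\tau I_j)\big|.$$

By Gram–Schmidt, $\det(Z_\perp Z_\perp^T)$ is a product of independent chi-square variables with $d,d-1,\dots,j+1$ degrees of freedom. The first is $X=\|Z^T\nu\|^2/\|\nu\|^2$. Since
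$$\mathbb E\big[X\mathbf 1[X>2d+4]\big]\le\frac{\mathbb EX^2}{2d+4}=\frac d2,$$
we have $\mathbb E[\det(Z_\perp Z_\perp^T)\mathbf 1[X\le2d+4]]\ge d!/(2\,j!)$.

Take $r=R\sqrt{2d+5}$. When $\|\nu\|\le R$ and $w=b-\tau\in[0,R]$, the event $X\le 2d+4$ implies the event in (5). The inner expectation in (5) is then at least $\frac12d!\det(BB^T)\Delta_j(A_T,\tau)$. So the left side of the lemma is at most
$$\frac{4H_d(2kR)^d(2d+5)^{(d+1)/2}}{(d+1)!}.$$
The claim follows from $2d+5\le\frac72(d+1)$ and $(d+1)^{d+1}\le e^d(d+1)!$. ∎

**Lemma 3.** *Let $g\sim\mathcal N(0,I_p)$ and $t\sim q$ be independent, and let*
$$\mathcal C=\{(\theta,\lambda):f(\theta)=t,\ \theta+\nu=g\}.$$
*For every measurable $\omega\ge0$,*
$$\mathbb E\sum_{\mathcal C}\omega=\int\omega\,e^{-b-\|\nu\|^2/2}\,|\det(I+A_T)|\,d\mathsf m. \tag{6}$$
*Moreover,*
$$\mathbb E\,\#\{(\theta,\lambda)\in\mathcal C:\|\theta-g\|\le R\}\le6\sum_{d\ge s}H_d\frac{(7kR)^d}{\sqrt{d!}}. \tag{7}$$

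*Proof.* By (3), the map $(\theta,\lambda)\mapsto(\theta+\nu,f(\theta))$ has absolute Jacobian $\det(BB^T)|\det(I+A_T)|$. Also $\varphi(\theta+\nu)=\varphi(\theta)e^{-b-\|\nu\|^2/2}$. The area formula gives (6).

For $w\in[0,R]$, Lemma 1(a) gives
$$e^{-b}|\det(I+A_T)|\le e^{-(b-w)}|\det(I+A_T)|\le\sum_j\Delta_j(A_T,b-w).$$
Take $\omega=\mathbf 1[\|\nu\|\le R]$, average over $w$, and apply Lemma 2 to get (7). ∎

## Appendix B. Proofs for Smooth Predictors

The substitution $\theta\mapsto\mu+\Sigma^{1/2}\theta$ preserves degrees. From now on we therefore take $\theta_0=g\sim\mathcal N(0,I_p)$.

### B.1 Sign Patterns and Tubes

*Proof of Theorem 1.* Let $t=\eta t'$, where $t'$ is uniform on $(0,1)^n$ and independent of $g$. For $\xi\in\{0,1\}^n$, define the closed cell
$$K_\xi=\{\theta:(2\xi_i-1)(f_i(\theta)-t_i)\ge0\text{ for all }i\}.$$
Let $\Pi_\eta$ count the cells within distance $R$ of $g$. A point with pattern $\xi$ lies in $K_\xi$ for all small $\eta$, so $\Pi\le\liminf_{\eta\to0}\Pi_\eta$. By Fatou's lemma, it suffices to bound $\mathbb E\,\Pi_\eta$ for each fixed $\eta>0$.

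For each counted cell, choose a point $\theta$ nearest to $g$, and let $J=\{i:f_i(\theta)=t_i\}$. The triple $(J,\xi_J,\theta)$ determines $\xi$. If $J$ is empty, then $\theta=g$. Otherwise $\theta$ is a local minimizer of the distance to $g$ on $\{f_J=t_J\}$. By Sard's theorem, $t_J$ is almost surely a regular value of $f_J$, so $g-\theta=f_J'(\theta)^T\lambda$ for some $\lambda$.

Applying (7) to each $J$ gives
$$\mathbb E\,\Pi_\eta\le6\sum_{d\ge0}\frac{(7kR)^d}{\sqrt{d!}}\sum_{s\le d}2^s\binom ns. \tag{8}$$
For $x\in(0,1]$, the inner sum is at most $x^{-d}(1+2x)^n\le x^{-d}e^{2nx}$. By Cauchy–Schwarz with weights $2^{-d}$, we have $\sum_dy^d/\sqrt{d!}\le\sqrt2\,e^{y^2}$. Hence
$$\mathbb E\,\Pi_\eta\le9\exp\big(2nx+49k^2R^2/x^2\big).$$
Take $x=(49k^2R^2/n)^{1/3}$. If $x\le1$, the exponent is $3nx\le11(nkR)^{2/3}$. If $x>1$, use $\Pi\le2^n\le e^{3nx}$. ∎

*Proof of Corollary 1.* Almost surely $f(g)\ne0$. Suppose $f(g)>0$ and $\{f=0\}$ is within distance $R$. By continuity, so is $\{f=t\}$ for all small $t>0$. For regular $t$, its nearest point is counted in (7).

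Take $t$ uniform on $(0,\eta)$, apply Fatou's lemma as above, and repeat for $-f$. The probability is at most $12\sum_{d\ge1}(7kR)^d$, which is at most $168kR$ when $7kR\le\frac12$. Otherwise the claim is trivial. ∎

### B.2 From Sign Patterns to Generalization

Theorem 2 follows from Theorem 1 and the next lemma with $\kappa=k$.

**Lemma 4.** *Let $\mathcal H_R$ be the class of functions $\mathbf 1[y\phi^\theta(x)>0]$ with $\|\theta-g\|\le R$. Suppose that, for every $R$ and every $m$ fixed examples, $\mathcal H_R$ has at most $9\exp(11(m\kappa R)^{2/3})$ patterns in expectation. Then (1) holds with $\kappa$ in place of $k$.*

*Proof.* Fix $R$ and put $K=\kappa^2R^2$.

**Packing.** Condition on $S$. For $\epsilon\in(0,1]$, let $M(\epsilon)$ be the largest number of functions in $\mathcal H_R$ that pairwise disagree on more than an $\epsilon$ fraction of $S$. For $h\ge2$, draw $m=\lceil3h/\epsilon\rceil\le4h/\epsilon$ examples uniformly from $S$, independently of each other and of $g$.

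If $M(\epsilon)\ge e^h$, choose $\lceil e^h\rceil$ separated functions. Some pair agrees on all the draws with probability at most $2e^{2h}e^{-3h}\le\frac12$. Therefore
$$\tfrac12e^h\,\mathbb P_g[M(\epsilon)\ge e^h]\le9\exp\big(11(16h^2K/\epsilon^2)^{1/3}\big).$$
For $h\ge C(1+K/\epsilon^2)$, this gives $\mathbb P_g[M(\epsilon)\ge e^h]\le e^{-h/2}$. By a union bound, with probability at least $1-\delta$,
$$\log M(2^{-j})\le C\big(4^jK+j+\log(2/\delta)\big)\quad\text{for all }j\ge0.$$

**Chaining.** A maximal packing is a net, and $M(1)=1$. The approximations of a function at scales $2^{-j}$ and $2^{-j+1}$ differ on at most $3n2^{-j}$ examples, and there are at most $M(2^{-j})^2$ such differences. By Massart's finite class lemma, for every $J\ge0$ the empirical Rademacher complexity satisfies
$$
\widehat{\mathfrak R}_S(\mathcal H_R)\le2^{-J}+C\sum_{j=1}^J\sqrt{\frac{2^{-j}\log M(2^{-j})}n}\le2^{-J}+C\sqrt{\frac{2^JK}n}+C\sqrt{\frac{\log(2/\delta)}n}.
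$$
If $K\le n$, choose $2^J$ within a factor 2 of $(n/K)^{1/3}$. The first two terms are then at most $C(K/n)^{1/3}$. If $K>n$, the resulting bound holds trivially.

**Uniform convergence.** Given $g$, the class is fixed and $S$ is i.i.d. So with probability at least $1-\delta$, its largest deviation between empirical and true means is at most
$$2\widehat{\mathfrak R}_S(\mathcal H_R)+3\sqrt{\log(4/\delta)/(2n)}$$
[Mohri et al., 2018, Theorem 3.3].

Apply both estimates with $K_i=4^i/\sqrt n$ and $\delta_i=2^{-i-2}\delta$, for all $i\ge0$. The extra term $\sqrt{i/n}$ is absorbed by $(K_i/n)^{1/3}=4^{i/3}/\sqrt n$. For each $\theta$, the least $K_i\ge\kappa^2R_\theta^2$ is at most $4\kappa^2R_\theta^2+n^{-1/2}$. This gives (1). ∎

### B.3 Lower Bounds

*Proof of Theorem 3.* Let $y=1$, and let $x$ be uniform on the basis vectors $e_1,\dots,e_m$, with $m$ sufficiently large. With probability at least $0.99$, the training inputs are distinct. Put $\eta=\epsilon/k$ and $\alpha=\mathbb P[|\mathcal N(0,1)|<\eta]$, so that $0.7\epsilon\le k\alpha\le0.8\epsilon$.

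(a) Take the diagonal LDN $\phi^\theta(x)=\sum_ax_a\prod_{l\le k}\theta_{al}$. Call $e_a$ *cheap* if it is misclassified at $g$ and $\min_l|g_{al}|<\eta$. Signs and magnitudes are independent, so each input is cheap, independently of the others, with probability
$$\tfrac12\big(1-(1-\alpha)^k\big)\in[\epsilon/4,\epsilon/2].$$
Since $n\epsilon$ is large, Chernoff's bound shows that with probability at least $0.99$ the number of cheap training inputs lies in $[n\epsilon/8,n\epsilon]$.

Negate the weight of least magnitude for each of them. The squared distance moved is at most $4\eta^2n\epsilon\le R^2$. The training error falls by at least $\epsilon/8$, while the true error changes by at most $n/m$. So either $g$ or the new parameter has gap at least $\epsilon/20$. Negating subsets of these weights gives at least $2^{n\epsilon/8}$ patterns.

(b) Take $\phi^\theta(e_a)=\prod_{l\le k/2}(\theta_{al}^2-\eta^2)$. Almost surely, an input is misclassified at $g$ exactly when an odd number of its weights lie in $(-\eta,\eta)$. This has probability
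$$\tfrac12\big(1-(1-2\alpha)^{k/2}\big)\in[\epsilon/4,\epsilon/2].$$
As in (a), with high probability at most $n\epsilon$ training inputs are misclassified. For each, move one such weight to the nearer of $\pm2\eta$. This gives zero training error at squared distance at most $4\eta^2n\epsilon\le R^2$. For large $m$, the true error remains at least $\epsilon/5$ with probability at least $0.99$. ∎

## Appendix C. Proofs for Non-Smooth Predictors

Since $\Sigma$ is diagonal, normalizing to $\theta_0=g\sim\mathcal N(0,I)$ preserves the form of the network.

A *pair* $a=(i,v)$ consists of an example and a unit. Given bits $\xi_a$ for the hidden pairs, let $z_a^\xi(\theta)$ be the pre-activation when each ReLU is replaced by multiplication by its bit. This is a polynomial of degree at most $k$. It is affine in each block, and it depends only on bits in lower layers.

**Lemma 5.** *Fix at most $d$ examples, where $d\ge1$. Prescribe the bits of some hidden pairs on these examples, and fix thresholds $t_a$ for the others, which we call free. For each $\xi$ extending the prescribed bits, let*
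$$\Omega_\xi=\{\theta:(2\xi_a-1)(z_a^\xi(\theta)-t_a)>0\text{ for all free }a\}.$$
*These sets are open and disjoint. A subspace of dimension at most $d+1$ meets at most $H^d$ of them, where $H=(8ekN)^{2(k-1)}$.*

*Proof.* In the lowest layer where two bit vectors differ, they impose opposite strict inequalities on the same polynomial. This proves disjointness.

Parameterize the subspace by $d+1$ variables. Given the lower layers, the bits of one layer are determined by the signs of at most $(d+1)N$ polynomials. By Warren's theorem they take at most $(8ekN)^{d+1}$ values. There are $k-1$ hidden layers, and $d+1\le2d$. ∎

### C.1 Distance Alone

*Proof of Theorem 4.* We count the patterns $\xi=(\mathbf 1[z_a(\theta)>0])_a$ over all $nN$ pairs, outputs included. Labels are absorbed into the sign of the output pre-activation.

Repeat the proof of Theorem 1 with cells
$$K_\xi=\{\theta:(2\xi_a-1)(z_a^\xi(\theta)-t_a)\ge0\text{ for all }a\}.$$
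A point with pattern $\xi$ again lies in $K_\xi$ for small $\eta$. If a nearest point $\theta$ has active set $J$, then $(J,\xi_J,\theta)$ determines $\xi$ layer by layer.

Fix $J$ with $|J|=s\ge1$, fix $\xi_J$, and condition on the thresholds outside $J$. Apply Lemma 5 to the at most $s$ examples occurring in $J$, with the hidden bits in $J$ prescribed. Let $f=(z_a^\xi)_{a\in J}$ on $\Omega_\xi$. The nearest point lies in one of these pieces, and almost surely it is counted in (7), with $H_d\le H^d$ for $d\ge s$.

Thus (8) holds with $n$ replaced by $nN$ and $k$ by $kH$. The expected number of patterns is at most $9\exp(11(nNkHR)^{2/3})$. Since $NkH\le\kappa$, Lemma 4 completes the proof. ∎

### C.2 Locally Nearest Interpolators

**Lemma 6.** *In the setting of Appendix A, suppose that on each piece $f$ is affine in each of $k$ blocks. If $B$ has rank $s$ and $I+A_T\succeq0$, then for every $\tau$,*
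$$\det(I+A_T)\le(4ks)^{ks}\sum_{j\le(k-1)s}\Delta_j(A_T,\tau).$$

*Proof.* Let $T'$ be the orthogonal sum of the intersections of $T$ with the $k$ blocks. It has codimension at most $ks$ in $\mathbb R^p$, so its orthogonal complement $W$ in $T$ has dimension $r\le(k-1)s$.

The diagonal blocks of $A$ vanish, so $\operatorname{tr}A_{T'}=0$. The AM–GM inequality then gives $\det(I+A_{T'})\le1$. Order the eigenvalues $a_i$ of $A_T$ by decreasing magnitude. Restriction does not increase singular values, so Fischer's inequality gives
$$\det(I+A_T)\le\det(I+A_W)\le\prod_{i\le r}(1+|a_i|)\le2^r\max_{0\le j\le r}|a_1\cdots a_j|.$$
Now apply Lemma 1(b). ∎

*Proof of Theorem 5.* **Step 1: candidates.** Fix a set $J$ of $s\ge1$ pairs, with $s<n$. Let $I$ be the set of examples occurring in it, and assume that $J$ contains the output pair of each.

Apply Lemma 5 to $I$, with bit 0 on the hidden pairs in $J$ and zero thresholds elsewhere. On $\Omega_\xi$, define $f_a=z_a^\xi$ for hidden $a\in J$, and $f_a=y_iz_a^\xi-\gamma$ for output pairs. Let $\mathcal M_J$ be the set of local minimizers of $\|\theta-g\|$ on $V=\{\theta\in\Omega:f(\theta)=0\}$. It depends only on $g$ and the examples in $I$.

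By induction over layers, on $V$ the polynomials $z_a^\xi$ are the true pre-activations for the examples in $I$. A local minimizer of (2) whose support vectors and kinks form $J$ lies in $V$. Nearby points of $V$ are feasible, since the other constraints are strict. Hence this minimizer belongs to $\mathcal M_J$.

**Step 2: counting candidates.** We claim that
$$\mathbb E\sum_{\theta\in\mathcal M_J}e^{\theta^T(g-\theta)}\le(2knN)^{Ck^2s}. \tag{9}$$

The semialgebraic set $V$ is a finite union of smooth semialgebraic manifolds. For almost every $g$, the squared distance is a Morse function on each of them [Milnor, 1963, Theorem 6.6]. Its critical set is then discrete and semialgebraic, hence finite. So $\mathcal M_J$ is finite. Its elements are strict local minimizers, because a non-strict one is a limit of others.

Let $t$ be uniform on $(0,1)^J$, and let
$$V_\eta=\{\theta\in\Omega:|f_a(\theta)|\le\eta t_a\text{ for all }a\in J\}.$$
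Around each point of $\mathcal M_J$, choose a small closed ball inside its piece on which it is the unique minimizer over $V$. By compactness, minimizers over the intersection of $V_\eta$ with this ball converge to that point as $\eta\to0$. They are therefore eventually local minimizers on $V_\eta$. By Fatou's lemma, it suffices to prove (9) for the local minimizers on $V_\eta$, uniformly in $\eta$.

There are at most $3^s$ choices of an active set $J'\subseteq J$ together with its signs. The empty set forces $\theta=g$ and contributes at most 1. For any other choice, the signed levels have a density and are almost surely a regular value of $f_{J'}$. The first- and second-order optimality conditions then give $g=\theta+\nu$ and $I+A_T\succeq0$.

The weight in (9) equals $e^b$. By (6), applied to $f_{J'}$, this choice contributes at most
$$\int e^{-\|\nu\|^2/2}\det(I+A_T)\,\mathbf 1[I+A_T\succeq0]\,d\mathsf m.$$
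Write $e^{-\|\nu\|^2/2}=\int_0^\infty\mathbf 1[\|\nu\|\le R]\,Re^{-R^2/2}dR$. Apply Lemma 6 with $\tau=b-w$, average over $w\in[0,R]$, and use Lemma 2. Only dimensions $d\le ks$ occur, so $H_d\le H^{ks}$ by Lemma 5. Also, by Cauchy–Schwarz,
$$\int_0^\infty R^{d+1}e^{-R^2/2}dR\le\sqrt{2^dd!}.$$
The contribution is thus at most
$$6(4ks)^{ks}H^{ks}\sum_{d\le ks}(10k)^d.$$
Summing over the choices, and using $s<n$, proves (9).

**Step 3: the remaining examples.** Condition on $g$ and the examples in $I$. A given $\theta\in\mathcal M_J$ classifies all the other examples correctly with probability at most $e^{-(n-s)\ell_0(\psi^\theta,D)}$. Hence
$$\mathbb E\sum_{\substack{\theta\in\mathcal M_J\\\theta\text{ feasible}}}\exp\Big((n-s)\ell_0(\psi^\theta,D)-\theta^T(\theta-g)\Big)\le(2knN)^{Ck^2s}.$$
The same inequality holds for $s=0$, with $\mathcal M_\emptyset=\{g\}$.

There are at most $(nN)^s$ sets $J$ of size $s$. Apply Markov's inequality to each, with failure probability $\delta\,2^{-s-1}(nN)^{-s}$, and take a union bound. Taking logarithms and undoing the normalization gives the theorem. ∎
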